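# The smallest dominating sets for locating semi-desirable facilities on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Conde showed that $p$ semi-desirable facilities with piecewise linear environmental utilities can be restricted to a finite set of $n$ points of a network, whichever monotone quasiconvex function aggregates cost and utility. This leaves $n^p$ solutions. We determine how many are needed in the worst case, up to a constant factor in the exponent, for every minor-closed class of networks containing the trees. Suppose that the facilities are uncapacitated, or that capacities and demands are integers and the total demand is polynomial in $n$. For fixed $p$, the answer is then $n^{\Theta(\log p)}$ for classes of bounded treewidth, $n^{\Theta(\sqrt p)}$ for planar networks and all remaining proper classes, and $n^{\Theta(p)}$ for arbitrary networks. For rational data, a smallest dominating set can be computed within these bounds. With capacities and unrestricted demands, $n^{\Theta(p)}$ solutions are needed already on trees. We also write the fractional model as a linear program whose size obeys the same upper bounds. No lower bound relies on a complexity hypothesis.

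*Keywords:* Location; Semi-desirable facilities; Finite dominating sets; Fractional programming; Graph minors

## 1. The model

A waste treatment plant should be close to its users, who reach it by road, and far from the residents, whom its emissions reach across the plane. Carrizosa and Conde [3] proposed a model for $p$ such plants which combines both kinds of distance. In the tradition of Hakimi [12], surveyed in [14], they found a finite set of candidate points which is valid for a whole class of compromises between the two criteria. They suggested that only metaheuristics might be realistic for many plants, or for compromises other than a difference or a ratio.

Later work describes the efficient locations of one facility, e.g., [13,21], and solves multicriteria median problems in polynomial time for fixed $p$ [17]. A set of $n$ candidate points, however, still gives $n^p$ candidate solutions. In this paper we ask how many of them a decision maker can actually need.

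Let $G=(N,E)$ be a connected network drawn in the plane with straight edges, which may cross without a junction. Each edge $e$ has a length $\ell_e>0$, spread uniformly along it and not necessarily Euclidean, and $d_G$ is the resulting metric. The users form a set $A\subseteq N$ with $|A|>p\geqslant 2$. They have demands $\omega_a>0$ of total $W$. Plant $k\in K=\{1,\dots,p\}$ has capacity $c_k$, where $\sum_k c_k\geqslant W$, and several plants may share a location. The transportation cost of $x=(x^1,\dots,x^p)\in G^p$ is

$$\mathrm{TC}(x)=\min\Big\{\sum_{a,k}d_G(a,x^k)\,y_{ak}:\ \sum_k y_{ak}=\omega_a,\ \sum_a y_{ak}\leqslant c_k,\ y\geqslant0\Big\}.\tag{1}$$

Given a finite set $R$ of repelling points, with weights $u_r>0$ and gauges $\|\cdot\|_r$, the environmental utility is

$$\mathrm{EU}(x)=\sum_{k\in K}q_k(x^k),\qquad q_k(v)=\sum_{r\in R}u_r\Phi_k(\|r-v\|_r).\tag{2}$$

Each $\Phi_k\geqslant0$ is non-decreasing, upper-semi-continuous and piecewise linear. The problem is

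$$\max_{x\in G^p}\ \mathrm{AF}(\mathrm{TC}(x),\mathrm{EU}(x)).\tag{3}$$

We call AF *admissible* if it is quasiconvex, non-increasing in TC and non-decreasing in EU. Examples are $\mathrm{EU}/\mathrm{TC}$ and $\mathrm{EU}-\lambda\mathrm{TC}$ with $\lambda>0$.

The points of an edge at which $\|r-\cdot\|_r$ equals a given breakpoint of $\Phi_k$ are at most two, or form a segment. We insert all such points, or the ends of such segments, as nodes. Thus $N$ is from now on the candidate set of [3], and $n=|N|$.

A subset of $G^p$ is *dominating* if it contains an optimal solution of (3) for every admissible AF. Let $\mathrm{dom}(I)$ be the least size of a dominating set of the instance $I$. By [3, Proposition 2.1], $\mathrm{dom}(I)\leqslant n^p$. We consider two types of instance, each with its size $\nu$:

- **(U)** All capacities are infinite and the demands are arbitrary. Here $\nu=n$.
- **(C)** Capacities and demands are integers. Here $\nu=n+W$.

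**Theorem 1.1.** *Let $\mathcal G$ be a minor-closed class of graphs containing all trees, and put*

$$\sigma(p)=\begin{cases}\log p&\text{if }\mathcal G\text{ omits some planar graph},\\ \sqrt p&\text{if }\mathcal G\text{ contains all planar graphs, but not all graphs},\\ p&\text{if }\mathcal G\text{ contains all graphs}.\end{cases}$$

*(i) Every instance of type* (U) *or* (C) *on a network of $\mathcal G$ satisfies*
$$\mathrm{dom}(I)\leqslant 2^{O(p)}\nu^{O(\sigma(p))}.$$
*If the lengths, the demands and the values $q_k(v)$, $v\in N$, are given as rationals, a smallest dominating set can be computed in this time, up to a factor polynomial in the input length. The factor $2^{O(p)}$ can be dropped if the plants are identical.*

*(ii) For every $p\geqslant4$ there are arbitrarily large instances on networks of $\mathcal G$, with identical uncapacitated plants and integer demands, such that $\mathrm{dom}(I)\geqslant(n+W)^{\Omega(\sigma(p))}$.*

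*(iii) For every $p\geqslant4$ there are arbitrarily large instances on trees, with identical capacitated plants and no bound on $W$, such that $\mathrm{dom}(I)\geqslant n^{\Omega(p)}$.*

*The implied constants depend only on $\mathcal G$.*

In particular, on the planar networks of [3], one computation of length $2^{O(p)}\nu^{O(\sqrt p)}$ solves (3) exactly for all admissible AF. We know of no earlier bound on $\mathrm{dom}(I)$ with an exponent sublinear in $p$.

The closest algorithms are those of Marx and Pilipczuk [20], who used separators of Voronoi diagrams to solve planar covering and packing problems in time $n^{O(\sqrt p)}$. Their method was applied in [6] to the discrete $p$-median problem in the Euclidean plane. Both papers treat one objective and no capacities. We follow their scheme of guessing a separator and recursing.

The closest counting result is the bound $n^{\Theta(\log n)}$ for parametric shortest paths, due to Gusfield [11] and Carstensen [4], extended to planar graphs in [9], and applied to quasiconvex objectives in [22]. Our way of counting vertices through unions and sums of polygons goes back to [11] and is explicit in [15].

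Section 2 relates dominating sets to a polygon, and optimal allocations to Voronoi partitions. Section 3 proves part (i), and Section 4 derives a linear program for the ratio objective. Section 5 contains the examples which prove (ii) and (iii).

## 2. The general case – extreme solutions and optimal flows

Define

$$Q=\operatorname{conv}\{(\mathrm{TC}(x),\mathrm{EU}(x)):x\in N^p\}+[0,\infty)\times(-\infty,0].\tag{4}$$

Its vertices are the extreme supported non-dominated points of the bicriteria problem.

**Proposition 2.1.** *A set is dominating if and only if it contains a preimage of each vertex of $Q$. Hence $\mathrm{dom}(I)$ is the number of vertices of $Q$.*

**Proof.** When one plant moves along an edge, TC is concave and EU is convex, as shown in the proof of [3, Proposition 2.1]. Moving the plants one at a time, we see that the image of every $x\in G^p$ lies in $Q$. By monotonicity and quasiconvexity, some vertex of $Q$ is at least as good as this image. Conversely, each vertex is the only maximizer over $Q$ of $\mathrm{EU}-\lambda\mathrm{TC}$ for some $\lambda>0$. □

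A *flow* $f$ assigns non-negative amounts to the two orientations of each edge, at cost $\ell_e$ per unit. Let $\partial f(v)$ be its inflow minus its outflow at $v$. For $b:N\to\mathbb R\cup\{-\infty\}$, let $T(b)$ be the least cost of a flow with $\partial f\geqslant b$, or $+\infty$ if there is none. Decomposing flows into paths, and adding flows, gives

$$\mathrm{TC}(x)=T\Big(\omega-\sum_kc_k\mathbf 1_{x^k}\Big)\quad(x\in N^p),\qquad T(b_1+b_2)\leqslant T(b_1)+T(b_2).\tag{5}$$

Here $\omega$ is zero outside $A$, and $c\mathbf 1_v$ equals $c$ at $v$ and zero elsewhere.

To avoid ties, add $\varepsilon2^{-i}$ to the length of the $i$th edge. For small $\varepsilon>0$, distinct edge sets get distinct lengths, and strict inequalities between the lengths of edge sets are preserved. Until the end of Section 3, distances $d$ and shortest paths refer to the perturbed lengths, while $T$ and TC keep the original ones.

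Call $f$ *efficient* if it has least perturbed cost among the flows with the same $\partial f$. We use the following facts.

- An efficient flow is also cheapest for the original lengths, since it has no negative residual cycle.
- Its support is a forest, since on a cycle one of the two directions of rerouting would be cheaper.
- It is determined by $\partial f$, since the average of two efficient flows with the same $\partial f$ is again supported on a forest. It is integral if $\partial f$ is.
- Every flow $f'\leqslant f$ is efficient.

A *confluence* of $f$ is a node entered by at least two arcs of its support.

A *Voronoi partition* is given by a set of nodes, called *centers*, with real weights $\pi_s$. We require that, for each node $v$, a unique center minimizes $\pi_s+d(s,v)$, and that this center is $v$ when $v$ is itself a center. The *cell* $V_s$ consists of the nodes whose minimizer is $s$. It contains the shortest path from $s$ to each of its nodes, so it is connected.

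With capacities, users need not go to the nearest plant, and may be served by several. The next result recovers a Voronoi structure by adding the confluences as centers.

**Proposition 2.2.** *Let $f$ be efficient, and let $S\neq\emptyset$ contain every node with $\partial f<0$. Let $S^+$ consist of $S$ and the confluences of $f$. Then $|S^+|\leqslant2|S|$, and there is a Voronoi partition with centers $S^+$ in which every arc of the support either ends at a center or has both ends in one cell.*

**Proof.** In a tree of the support, the in-degrees sum to the number of nodes minus one. Hence there are fewer confluences than nodes of in-degree zero, and the latter belong to $S$.

The flow $f$ is the unique optimum of a linear program. By strict complementarity [10], there is a potential $\pi$ such that $\pi_v-\pi_u$ is at most the length of each arc $(u,v)$, with equality exactly on the support. Thus $\pi_s+d(s,v)\geqslant\pi_v$, with equality exactly when $s=v$ or the support contains a directed path from $s$ to $v$.

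A node of the support outside $S^+$ is entered by exactly one arc. For $v$ in the support or in $S^+$, follow these arcs backwards to the first node $s(v)\in S^+$, taking $s(v)=v$ if $v\in S^+$. Every directed path of the support from $S^+$ to $v$ passes through $s(v)$. So $s(v)$ has strictly the largest potential among the minimizers at $v$.

Now give $s$ the weight $(1-\varepsilon')\pi_s$, with $\varepsilon'>0$ small, and remove any remaining ties by a still smaller perturbation. Then $v\in V_{s(v)}$. Finally, $s(u)=s(v)$ for every arc $(u,v)$ of the support with $v\notin S^+$. □

## 3. The minor-free case – separation results

Given node weights $\mu\geqslant0$, call a set *light* if its weight is at most $\mu(N)/2$. Call $Z\subseteq N$ *balanced* if all components of $G-Z$ are light. Every tree-decomposition has a balanced bag. We need two further known results.

The first is the structure theorem of Robertson and Seymour [24], in the form stated in [7]. The *torso* of a bag is the graph it induces, with each intersection with a neighboring bag made a clique. For every $h$ there is $h'$ such that every graph with no $K_h$ minor has a tree-decomposition whose torsos $H$ have the following form.

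- For some set $Y$ of at most $h'$ nodes, $H-Y$ is the union of a graph $H_0$, embedded in a surface of Euler genus at most $h'$, and at most $h'$ pairwise disjoint graphs called *vortices*.
- Each vortex has a disc whose interior avoids $H_0$, and these discs are disjoint. The vortex meets $H_0$ exactly in the nodes $w_1,w_2,\dots$ which lie, in this order, on the boundary of its disc. We call them *attachments*.
- Each vortex has a path-decomposition $(B_1,B_2,\dots)$ of width at most $h'$ with $w_j\in B_j$.

The cliques of such a torso have size bounded in terms of $h'$ [7].

The second concerns a connected graph of Euler genus $g$ with any rooted spanning tree. A *root path* is a path of the tree starting at the root. The graph has a tree-decomposition in which every bag is a union of at most $2g+3$ root paths. This is Eppstein's construction [8], in the form given in [7]. One triangulates the graph and takes a spanning tree of the dual which crosses no tree edge, so that $g$ edges are left over. The bag of a face consists of the root paths to its three corners and to the ends of the leftover edges.

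The following is a variant, for arbitrary spanning trees, of the path separators of Abraham and Gavoille [1].

**Proposition 3.1.** *For every $h$ there is $C_h$ with the following property. If $G$ has no $K_h$ minor and $\mu\geqslant0$, there is a set $Y$ of at most $C_h$ nodes such that, for every component $G'$ of $G-Y$ and every rooted spanning tree $\mathcal T$ of $G'$, one can delete at most $C_h$ root paths of $\mathcal T$ from $G'$ and leave only light components.*

**Proof.** Take a balanced bag $B$ in the structure theorem, with torso $H$ and set $Y$. The neighbors of any component of $G-B$ form a clique of $H$. Let $B'$ be the set of nodes of $B$ in $G'$. If it is empty, $G'$ is light, so assume that it is not.

For $v\in B'$, let $v^-$ be its nearest proper ancestor in $\mathcal T$ which belongs to $B$. Then $vv^-$ is an edge of $H-Y$. Call $v$ *initial* if $v^-$ does not exist. Either the root is the only initial node, or all initial nodes are neighbors of the component of $G-B$ containing the root. So their number is bounded.

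Add to $H_0$ the edges $w_jw_{j+1}$ of each vortex, and a new node $z$ adjacent to all attachments and to the initial nodes lying in $H_0$. The Euler genus stays bounded. Indeed, one may put a node in each disc, join it to the attachments, add boundedly many edges at $z$, and contract. Make the graph connected by adding bridges, and call it $H^+$.

Build a tree in $H^+$ with root $z$ as follows. Attachments and initial nodes of $H_0$ have parent $z$. Any other node $v$ of $B'$ in $H_0$ has parent $v^-$. The edge $vv^-$ belongs to $H_0$, because $v$ lies in no vortex. Extend this tree to a spanning tree of $H^+$. Each of its root paths contains at most one attachment, and meets $B'$ in a subset of a root path of $\mathcal T$.

Take Eppstein's decomposition of $H^+$, and add $B_j$ to every bag containing $w_j$. The bags containing a vortex node remain connected, because the corresponding attachments form a path in $H^+$. Restricting the bags to $B'$ gives a tree-decomposition of $H[B']$ in which each bag is covered by boundedly many root paths of $\mathcal T$.

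For each component $D$ of $G'-B$, the neighbors of $D$ in $G'$ lie in a common bag. Attach to that bag a leaf consisting of $D$ and these neighbors. This gives a tree-decomposition of $G'$, and deleting one of its bags leaves only light components. If that bag is a new leaf, its parent serves as well, since $D$ is light. □

A class which omits a planar graph has bounded treewidth [23]. Inserting nodes in edges preserves bounded treewidth, and also the absence of a $K_h$ minor for $h\geqslant4$. For the rest of this section, either $G$ has treewidth at most $w$ and $\gamma(\kappa)=w+1$, or $G$ has no $K_h$ minor and $\gamma(\kappa)=C\sqrt\kappa$, with $C$ large in terms of $h$.

**Proposition 3.2.** *For each $\kappa\geqslant1$ there is a family $\mathcal Z_\kappa$ of $n^{O(\gamma(\kappa))}$ node sets with the following property. For every Voronoi partition with at most $2\kappa$ cells and every $\mu\geqslant0$, some $Z\in\mathcal Z_\kappa$ is balanced and meets at most $\gamma(\kappa)$ cells. For rational lengths, the family can be listed in time $n^{O(\gamma(\kappa))}$ times a polynomial in the input length.*

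**Proof.** For treewidth $w$, take all sets of at most $w+1$ nodes. In the other case we construct $Z$, and then count the possible outcomes.

Take $Y$ from Proposition 3.1. If $Y$ is balanced, put $Z=Y$. Otherwise let $G'$ be the component of $G-Y$ which is not light. Keep the centers whose cells lie in $G'$, and form their Voronoi partition $(V'_s)$ in the metric of $G'$. Use the same weights, slightly perturbed to break ties. Then $V_s\subseteq V'_s$, because the distances from $s$ to $V_s$ are unchanged and no distance decreases. Every other original cell which meets $G'$ also meets $Y$. If no center is kept, use any node of $G'$ as the only center.

As in [18], run a breadth-first search in the graph obtained by contracting the cells $V'_s$. Let $n_i$ be the number of cells at depth $i$, and let $L_i$ be their union, which is empty if there are none. Choose $i_0$ so that both $\bigcup_{i<i_0}L_i$ and $\bigcup_{i>i_0}L_i$ are light. Put $t=\lceil\sqrt\kappa\rceil$. The numbers $n_{i-1}+n_i+n_{i+1}$ sum to at most $6\kappa$. Hence this number is at most $6t$ for some $i_1\in[i_0-t,i_0-1]$ and for some $i_2\in[i_0+1,i_0+t]$.

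Form a spanning tree $\mathcal T$ of $G'$ from the shortest-path tree of each cell and one edge joining each cell to its parent in the search. Root it at the center of depth zero. A root path meets at most one cell of each depth, and inside that cell it is covered by two shortest paths from the center. For the root paths given by Proposition 3.1, let $P$ be the union of these shortest paths over the depths strictly between $i_1$ and $i_2$. Put

$$Z=Y\cup L_{i_1}\cup L_{i_2}\cup P.$$

A component of $G'-Z$ lies at depths below $i_1$, or at depths above $i_2$, or between them. In the last case it avoids the chosen root paths. In all cases it is light, so $Z$ is balanced. Moreover, $Z$ meets $O(t)$ cells $V'_s$, and therefore $O(t)$ original cells.

There are $n^{O(1)}$ choices for $Y$ and $G'$. There are $n^{O(t)}$ choices for $P$, which is determined by the ends of $O(t)$ shortest paths of $G'$.

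It remains to count the sets $L_i$ for $i\in\{i_1,i_2\}$. Discard all centers except those of depths $i-1,i,i+1$. A cell of depth $i$ does not change. If it grew, then by connectedness it would gain a node of an adjacent cell, whose center is still present. So $L_i$ is a union of cells of a Voronoi partition of $G'$ with $j\leqslant\min\{6t,n\}$ centers. For given centers, this partition depends only on the signs of at most $nj^2$ affine functions of the $j$ weights. There are $n^{O(j)}$ sign patterns, and they can be listed by linear programming, adding one function at a time. □

For each $Z\in\mathcal Z_\kappa$, fix an order of the components of $G-Z$. Let $\mathcal U_\kappa$ consist of the unions of initial segments of these orders. It has $n^{O(\gamma(\kappa))}$ members.

**Proposition 3.3.** *Let $f$ and $S$ be as in Proposition 2.2, with $|S|\leqslant\kappa$, and let $\mu\geqslant0$ vanish outside $S$. There are $U\in\mathcal U_\kappa$, a set $X\subseteq S^+$ with $|X|\leqslant\gamma(\kappa)$, and flows $f_1+f_2=f$, integral if $f$ is, such that the sets $N_1=U\setminus X$ and $N_2=N\setminus(U\cup X)$ satisfy*

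$$\mu(N_1),\ \mu(N_2)\leqslant\tfrac34\mu(N),\qquad\partial f_1=0\text{ on }N_2,\qquad\partial f_2=0\text{ on }N_1.$$

**Proof.** Apply Proposition 3.2 to the partition of Proposition 2.2. Let $X$ be the set of centers whose cells meet $Z$. Then $S\cap Z\subseteq X$, so $\mu(Z\setminus X)=0$. Let $U$ be the union of the shortest initial segment of weight at least $\mu(N)/4$, or of all components if there is no such segment. This gives the bounds on $\mu$.

Decompose $f$ into directed paths starting in $S$, with integral amounts if $f$ is integral. Cut each path at every node of $X$. Assign a piece which starts in $X$ to $f_1$ if it ends in $U$, and to $f_2$ otherwise.

Any other piece starts in a cell which avoids $Z$. It enters new cells only through their centers, and it has no inner node in $X$. Hence all its nodes outside $X$ lie in one component of $G-Z$. Assign it to $f_1$ if this component is in $U$, and to $f_2$ otherwise. No piece of $f_1$ starts or ends in $N_2$, and no piece of $f_2$ starts or ends in $N_1$. □

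We now describe all $n^p$ solutions at once. A *record* is a pair $(x,\tau)$, where $x$ places some of the plants at nodes and $\tau\in\mathbb R$. Records on disjoint sets of plants are added by joining the placements and adding the numbers. An *expression* is a rooted tree whose leaves are records and whose other vertices are unions or elementwise sums. Its value is a set of records.

**Proposition 3.4.** *For an instance of type* (U) *or* (C)*, there is an expression with $2^{O(p)}\nu^{O(\sigma(p))}$ vertices, independent of the utilities, whose value $\mathcal E$ has the following properties:*

*(a) every $(x,\tau)\in\mathcal E$ has $x\in N^p$ and $\tau\geqslant\mathrm{TC}(x)$;*

*(b) $(x,\mathrm{TC}(x))\in\mathcal E$ for every $x\in N^p$.*

**Proof.** In type (C) we may assume $c_k\leqslant W$. A *subproblem* is a pair $(\beta,J)$, with $\beta:N\to\mathbb R\cup\{-\infty\}$ and $J\subseteq K$. Its *order* is $\kappa=|J|+|\{v:\beta(v)<0\}|$. For $x\in N^J$, write
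$$\beta[x]=\beta-\sum_{k\in J}c_k\mathbf 1_{x^k}.$$
The initial subproblem is $(\omega,K)$, of order $p$. Fix a constant $\kappa_0\geqslant2$ such that $\gamma(\kappa)\leqslant\kappa/8$ for all $\kappa>\kappa_0$.

If $\kappa\leqslant\kappa_0$, let $\mathcal E(\beta,J)$ be the union of the records $(x,T(\beta[x]))$, $x\in N^J$, of finite cost.

If $\kappa>\kappa_0$, a *split* consists of a set $U\in\mathcal U_\kappa$, a set $X$ of at most $\gamma(\kappa)$ nodes, a partition $J=J_0\cup J_1\cup J_2$, a placement $x_0$ of $J_0$, and vectors $\beta_1,\beta_2$. With $N_1,N_2$ defined as above, we require

$$\beta_1+\beta_2=\beta[x_0],\qquad\beta_1=0\text{ on }N_2,\qquad\beta_2=0\text{ on }N_1.\tag{6}$$

Both $(\beta_i,J_i)$ must have order at most $7\kappa/8$, and in addition:

- In type (C), $J_0=\emptyset$, and $\beta_1$ takes integer values in $[-W,(p+1)W]$ on $X$.
- In type (U), $x_0$ places $J_0$ at distinct nodes of $X$, and $\beta_1=\beta_2=-\infty$ on $X$.

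Define

$$\mathcal E(\beta,J)=\bigcup_{\text{splits}}\big(\{(x_0,0)\}+\mathcal E(\beta_1,J_1)+\mathcal E(\beta_2,J_2)\big),\qquad\mathcal E=\mathcal E(\omega,K).\tag{7}$$

There are at most $2^\kappa\nu^{O(\gamma(\kappa))}$ splits. Along a branch the orders decrease geometrically. Their sum is therefore at most $8p$, and the sum of the $\gamma(\kappa)$ is $O(\sigma(p))$. This gives the size bound. By (5), (6) and induction, every record $(x,\tau)$ of $\mathcal E(\beta,J)$ has $\tau\geqslant T(\beta[x])$, which proves (a).

For (b), fix $x\in N^p$. We first choose an efficient flow $f^*$ with $\partial f^*\geqslant\omega[x]$ and cost $\mathrm{TC}(x)$. In type (U), serve each user along its shortest path from the set of plants. This flow has no confluences. In type (C), take an integral optimum of (1), and the efficient flow with the same net inflows. This flow is integral, and at most $W$ units enter or leave any node.

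We prove the following claim by induction on the order, restricting $x$ to the relevant plants throughout. *If $(\beta,J)$ occurs in the recursion, $f\leqslant f^*$ is a flow, integral in type* (C)*, and $\partial f\geqslant\beta[x]$, then $\mathcal E(\beta,J)$ contains a record $(x,\tau)$ with $\tau$ at most the cost of $f$.*

The claim is clear for $\kappa\leqslant\kappa_0$. Otherwise, let $\mu(v)$ be the number of plants of $J$ at $v$, plus one if $\beta(v)<0$. Let $S$ be the support of $\mu$. Then $\mu(N)=\kappa$, and $S$ contains every node with $\partial f<0$. Apply Proposition 3.3.

In type (U) we have $X\subseteq S$, and every negative value of $\beta$ is $-\infty$. At each $v\in X$ with $\beta(v)\geqslant0$ there is therefore a plant, and we put one such plant in $J_0$.

In both types, put the plants located in $N_i$ into $J_i$. Distribute the remaining plants, which lie in $X$, one by one to the side of smaller weight. Each side then has weight at most $\max\{3\kappa/4,(\kappa+1)/2\}=3\kappa/4$.

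In type (C), put
$$\beta_1(v)=\partial f_1(v)+\sum_{k\in J_1:\,x^k=v}c_k\qquad(v\in X),$$
which lies in the allowed range. All other values are determined by the definition of a split. The new orders are at most $3\kappa/4+|X|\leqslant7\kappa/8$.

Finally, $\partial f_i\geqslant\beta_i[x]$ for $i=1,2$. On $N_i$ this is the hypothesis on $f$, and on $N_{3-i}$ both sides vanish. On $X$ it is trivial in type (U). In type (C) it holds on $X$ with equality for $i=1$, and follows by subtraction for $i=2$. Induction applied to $f_1$ and $f_2$ proves the claim. Together with (a), this gives (b). □

**Proof of Theorem 1.1(i).** For the class of all graphs, enumerate $N^p$. Otherwise take the expression of Proposition 3.4, and delete its empty parts. Map each record $(x,\tau)$ to $(\tau,\sum_kq_k(x^k))$. To each vertex of the expression attach the convex hull of the image of its value, plus the cone in (4). By (a) and (b), the polygon at the root is $Q$.

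A union gives the convex hull of the polygons of its children, and a sum gives their Minkowski sum. In the plane, neither operation produces more vertices than its arguments have together. Hence $Q$ has at most as many vertices as the expression has leaves.

The polygons can be computed from the leaves upwards, keeping one record for each vertex. At a vertex of $Q$, that record has $\tau=\mathrm{TC}(x)$. Proposition 2.1 then gives a smallest dominating set.

For identical plants, identify splits which differ by a renumbering of the plants. This replaces $2^\kappa$ by $\kappa+1\leqslant\nu$. □

**Remark 3.1.** The proof of Proposition 3.4 and the computation of $Q$ allow arbitrary values $q_k(v)$. Thus the same running time holds for the discrete capacitated $p$-median problem (1), with opening costs depending on both the plant and the node.

## 4. The fractional case

For $\mathrm{AF}=\mathrm{EU}/\mathrm{TC}$, problem (3) is solved in [3] as a mixed integer program. The expression (7) gives a linear program, by Balas's description of unions [2] and the normalization of Charnes and Cooper [5].

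Give each vertex $j$ of the expression a variable $y_j$. For a leaf $j$, let $\tau_j$ and $\mathrm{EU}_j$ be the cost and the utility of its record. Consider

$$\begin{aligned}\max\quad&\sum_{j\text{ leaf}}\mathrm{EU}_j\,y_j\\ \text{s.t.}\quad&\sum_{j\text{ leaf}}\tau_j\,y_j=1,\\ &y_j=\sum_{i\text{ child of }j}y_i&&\text{for each union }j,\\ &y_i=y_j&&\text{for each child }i\text{ of a sum }j,\\ &y\geqslant0.\end{aligned}\tag{$\mathrm P_L$}$$

Let $\chi(x)$ be the vector with $\chi_{vk}=1$ if $x^k=v$, and $\chi_{vk}=0$ otherwise. Define
$$\Pi=\operatorname{conv}\{(\chi(x),\tau):x\in N^p,\ \tau\geqslant\mathrm{TC}(x)\}.$$
A *formulation* is a linear system, possibly with additional variables, whose solution set projects onto $\Pi$. It is thus valid for all utilities.

**Proposition 4.1.** *Under the assumptions of Proposition 3.4, $\Pi$ has a formulation of size $2^{O(p)}\nu^{O(\sigma(p))}$. Problem $(\mathrm P_L)$ satisfies the same size bound, and its optimal value is $\max_{x\in G^p}\mathrm{EU}(x)/\mathrm{TC}(x)$.*

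**Proof.** Replace the first constraint by $y_{\mathrm{root}}=1$. Given a feasible $y$, descend from the root at random. At a sum take all children, and at a union $j$ take the child $i$ with probability $y_i/y_j$. Each vertex $j$ is reached with probability $y_j$, and the leaves reached add up to a record of $\mathcal E$. Conversely, each record arises from a 0–1 solution.

So the vectors $\sum_jy_j(\chi_j,\tau_j)$, summed over the leaves, form exactly the convex hull of the vectors $(\chi(x),\tau)$ with $(x,\tau)\in\mathcal E$. Allowing $\tau$ to increase gives $\Pi$.

A feasible solution of $(\mathrm P_L)$ has $y_{\mathrm{root}}>0$. After scaling, its value is the mean utility of a random record divided by its mean cost. By (a) this is at most the optimal ratio, and by (b) and Proposition 2.1 the optimal ratio is attained. □

Corollary 5.1 below shows that, for planar networks, the exponent $\sqrt p$ in the size of a formulation cannot be improved.

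## 5. Extremal examples

All our examples have identical plants and consist of $p$ *blocks* joined by *corridors*. A block is a connected network with at least one user and with some distinguished nodes, its *sites*. A corridor is a path of length $2L$ between a node of one block and a node of another, called its first and second *ports*. Demands are positive integers, and $L$ is large.

A solution is *regular* if each block contains one plant, placed at a site. A function of regular solutions is *additive* if it is a sum of terms, each depending on the site chosen in one block. We disregard the numbering of the plants.

A corridor user with *mark* $s$ lies at distance $L-s/2$ from the first port. In an uncapacitated regular solution, the users of a block are served by its plant. If the plants of the two blocks at the ends of a corridor are at distances $y$ and $z$ from its ports, the user with mark $s$ travels

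$$L+\min\{y-s/2,\ z+s/2\}=L+\frac{y+z}2-\frac{|y-z-s|}2.\tag{8}$$

So regular solutions cost $W_0L+O(1)$ as $L\to\infty$, where $W_0$ is the demand in the corridors. We also allow a common finite capacity for which this estimate remains true.

**Proposition 5.1.** *Let an additive function $g$ and a finite set $\Lambda$ of positive numbers be given, both independent of $L$. Suppose that, for all large $L$, the functions $g-\lambda\mathrm{TC}$, $\lambda\in\Lambda$, have unique and pairwise different maximizers among the regular solutions. Then, for large $L$, there are repelling points, gauges and a function $\Phi$ for which $\mathrm{dom}(I)\geqslant|\Lambda|$. The number $n$ is at most quadratic in the number of edges of the given network.*

**Proof.** A non-regular solution which uses only sites leaves some block empty, and so costs at least $(W_0+2)L-O(1)$. For large $L$, the given maximizers are therefore the unique maximizers among all solutions using only sites.

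Draw the network with straight edges and no node inside an edge, and without crossings if it is planar. Let $\Phi(t)=0$ for $t<1$ and $\Phi(t)=1$ otherwise, a coverage function as in [3, Remark 1.1]. A repelling point with an ellipsoidal norm then lowers the utility by $u_r$ on an open ellipse of our choice.

Cover each node by a disc containing no other node. Cover the interior of each edge by a thin ellipse containing no node. Give the disc of a site $v$ the weight $M_0-g(v)>0$, for a constant $M_0$, and give all other discs and ellipses the weight $M_1$. On solutions using only sites, EU equals $g$ plus a constant. For large $M_1$, no other solution is optimal for any $\lambda\in\Lambda$. This gives $|\Lambda|$ vertices of $Q$. The boundary of each ellipse adds at most two nodes to each edge. □

Below, $m\geqslant2$ and $[m]=\{0,\dots,m-1\}$.

**Proposition 5.2.** *There are uncapacitated instances with $p$ plants, unit demands, $n+W=O(p^4m^2)$ and $\mathrm{dom}(I)\geqslant m^p$.*

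**Proof.** Block $i\in[p]$ has the sites $a\in[m]$ and one port for each $j\neq i$. This port is joined to site $a$ by an edge of length $1+\delta_{ij}a$, where $\delta_{ij}=2\eta m^{i+j}$ and $\eta>0$ is small. The block also has a user, joined to site $a$ by an edge of length $1+\varepsilon_i(a)$, with $0<\varepsilon_i(a)<1$.

The corridor between blocks $i$ and $j$ has the marks $\delta_{ij}\xi$, for the integers $|\xi|<m$. For an integer $|d|<m$ we have $\sum_\xi|d-\xi|=d^2+m(m-1)$. By (8), this corridor costs $\delta_{ij}a_ia_j$ plus an additive function whose non-constant terms are $O(\eta)$. So the $\varepsilon_i$ can be chosen to give

$$\mathrm{TC}=\text{const}+\eta X^2,\qquad X=\sum_im^ia_i.$$

Take $g=\eta X$. For each $X^*\in[m^p]$ and $1/\lambda=2X^*+\frac12$, the only maximizer of $g-\lambda\mathrm{TC}$ has $X=X^*$. Apply Proposition 5.1. □

The planar example uses the layout of Marx's grid tiling problem [19].

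**Proposition 5.3.** *For $t\geqslant2$ there are uncapacitated planar instances with $t^2$ plants, $n+W=O(t^4m^4)$ and $\mathrm{dom}(I)\geqslant m^t$.*

**Proof.** Arrange the blocks in a $t\times t$ array, and put $\delta_i=\eta^i$ with $\eta>0$ small. The block in row $i$ and column $j$ is a grid with nodes $(a,b)\in[m]^2$, where $a$ increases eastwards and $b$ northwards. Its horizontal edges have length $\delta_i$ and its vertical edges length $\delta_j$.

Each of the four sides has a port, joined to all nodes of that side by edges of length 1. The west port is a user of demand $2m$. All grid nodes are sites if $i\neq j$. If $i=j$, only the nodes $(a,a)$ are sites.

In row $i$, join each east port to the next west port by a corridor with unit demands and marks $\delta_i(m-1-2\xi)$, for $\xi=\frac12,\frac32,\dots,m-\frac32$. Do the same northwards in column $j$, with $\delta_j$. The network is planar.

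Let $\varphi(z)=\sum_\xi|z-\xi|$. If neighboring plants in row $i$ have first coordinates $a$ and $a'$, then by (8) their corridor costs a constant plus

$$\delta_i\Big[\frac{(m-1)(a'-a)}2-\frac{\varphi(a)+\varphi(a')}2\Big]+\delta_i\Big[\frac{\varphi(a)+\varphi(a')}2-\varphi\Big(\frac{a+a'}2\Big)\Big].$$

The first term is additive. The second is non-negative by convexity. It vanishes only if $a=a'$, since some $\xi$ lies strictly between any two elements of $[m]$. The columns behave in the same way.

Hence $\mathrm{TC}=\text{const}+g_0+D$, where $g_0$ is additive, $D\geqslant0$, and neither depends on $L$. Moreover, $D=0$ exactly on the *consistent* solutions. These are the solutions which place the plant of block $(i,j)$ at $(\alpha_i,\alpha_j)$, for some $\alpha\in[m]^t$. With a suitable choice of the constant, on consistent solutions $g_0$ equals

$$X(\alpha)=\sum_i\delta_i\psi(\alpha_i),\qquad\psi(a)=2tma-2(t-1)\varphi(a).$$

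The function $\psi$ is strictly increasing, so $X$ is injective for small $\eta$.

Let $g_1$ be the additive function with value $\delta_i\delta_j\psi(a)\psi(b)$ at site $(a,b)$ of block $(i,j)$. On consistent solutions, $g_1=X^2$. Take $g=g_0-\eta'g_1$ and, for $\alpha^*\in[m]^t$, take $\lambda=1-2\eta'X(\alpha^*)$.

Up to a common constant, $g-\lambda\mathrm{TC}$ equals $-\eta'(X(\alpha)-X(\alpha^*))^2$ on consistent solutions, and $-D+O(\eta')$ on the others. For small $\eta'>0$, we have $\lambda>0$ and the only maximizer is $\alpha^*$. Apply Proposition 5.1. □

**Corollary 5.1.** *If $m$ is a power of two, every formulation of $\Pi$ for the instance of Proposition 5.3 has at least $m^{t/2}$ inequalities.*

**Proof.** Let $m=2^d$. Take the face of $\Pi$ on which only sites are used, and within it the face minimizing $\tau-g_0$. For large $L$, this is the convex hull of the consistent solutions.

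The product of a binary digit of $\alpha_i$ and a binary digit of $\alpha_j$ is determined by the site used in block $(i,j)$. It is therefore linear in $\chi$. So the face maps linearly onto the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^{td}\}$. Every linear system projecting onto that polytope has at least $1.5^{td}\geqslant m^{t/2}$ inequalities [16]. □

For trees we use a block called a *comb*. It has a spine of length $m+1$, one end of which is the port. Site $a\in[m]$ is a leaf. It is attached by an edge of length $\varepsilon(a)\in(0,\frac12)$ to the point of the spine at distance $a+1-\varepsilon(a)$ from the port. So its distance from the port is $a+1$. Both ends of the spine are users of demand $\omega_0$. A corridor leaving a comb has its first port there, a common demand $\omega'$, and the marks $\frac32,\frac52,\dots,m-\frac12$. Two facts follow.

- **(F1)** The users of the comb pay $\omega_0(m+1+2\varepsilon(a))$. By choosing $\varepsilon$, we can thus add to TC any function of $a$ whose oscillation is less than $\omega_0$, up to a constant.
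- **(F2)** If $0\leqslant z\leqslant\frac14$ in (8), exactly $a$ users of the corridor prefer its second end, and every preference has margin at least $\frac14$. Up to a constant, the corridor costs $\omega'az$ plus a function of $a$ bounded in absolute value by $\omega'm^2$.

**Proposition 5.4.** *For $t\geqslant2$ there are uncapacitated instances on trees with $2^t-1$ plants, $n+W=O(4^tm^3)$ and $\mathrm{dom}(I)\geqslant m^t$.*

**Proof.** Take the rooted tree whose root has rank $t$, and in which a vertex of rank $i$ has one child of each rank $1,\dots,i-1$. It has $2^{t-1}$ vertices. Give each vertex $v$, of rank $i(v)$, a variable $a_v\in[m]$. Define

$$F=\sum_v\eta^{i(v)}\Big[a_v\sum_{u\text{ child of }v}m^{-i(u)}a_u+m^{-i(v)}\frac{a_v(a_v+1)}2\Big],\qquad g=\sum_v\eta^{i(v)}a_v.$$

For digits $d_1,\dots,d_t\in[m]$, let $\theta=\sum_id_im^{-i}+\frac12m^{-t}$. We claim that, for small $\eta>0$, the only minimizer of $F-\theta g$ is given by $a_v=d_{i(v)}$.

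Suppose that $v$ has rank $i$ and that its children have these values. Raising $a_v$ from $a-1$ to $a$ changes the term of $v$ in $F-\theta g$ by $\eta^im^{-i}(a-\rho)$, where
$$\rho=m^i\Big(\theta-\sum_{j<i}d_jm^{-j}\Big)\in(d_i,d_i+1).$$
So this term is minimized only at $d_i$. Now take any other assignment, and let $i$ be the least rank at which it differs. The terms of lower rank are unchanged. Those of rank $i$ increase in total by a positive multiple of $\eta^i$, and the others change by $O(\eta^{i+1})$. This proves the claim.

It remains to realize $F$ as a cost. Use one comb for each vertex $v$. For each child $u$ of $v$, put $\delta=\eta^{i(v)}m^{-i(u)}$, which is at most $1/(4m)$ for small $\eta$. Add a block which is a path with nodes $b\in[m]$, all of them sites, and edges of length $\delta$. Its node $0$ has demand $m^2$, and its other nodes have demand $m$. These users pay $\delta mb^2$ plus a constant.

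Join the comb of $u$ to node $0$ by a corridor with $\omega'=1$. Join the comb of $v$ to node $m-1$ by a corridor with $\omega'=2m$. By (F2), the path and its two corridors cost
$$\delta\big[m(b-a_v)^2+a_ub\big]$$
plus a function of $a_u$ and a function of $a_v$. Since $a_u<m$, this is minimized only at $b=a_v$, where it equals $\delta a_ua_v$.

The terms depending on one $a_v$ alone have oscillation $O(tm^3)$. By (F1), with $\omega_0=O(tm^3)$, we can replace them by those of $F$. After minimizing over the variables $b$, the cost is then $F$ plus a constant. Apply Proposition 5.1 with $\lambda=1/\theta$. □

The last example shows that a single binding capacity can undo the effect of the tree structure when demands are large.

**Proposition 5.5.** *For $t\geqslant1$ there are instances on trees with $3t$ plants of equal capacity, $n\leqslant C'_tm^2$ and $\mathrm{dom}(I)\geqslant m^t$, where $C'_t$ depends only on $t$.*

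**Proof.** For $\alpha=(\alpha_0,\dots,\alpha_{t-1})\in[m]^t$, put $P(\zeta)=\sum_j\alpha_j\zeta^j$ and $X=P(m)$. Let $i$ range over $1,\dots,2t-1$. Put $M=m(2t)^t$ and $B=2M+1$, so that $0\leqslant P(i)\leqslant M$. Since $P^2$ has degree at most $2t-2$, Lagrange interpolation gives numbers $\rho_i$, independent of $\alpha$, such that

$$X^2=\sum_i\rho_iP(i)^2.\tag{9}$$

One block is a single node, the *hub*. Each other block is a comb, joined to the hub by a corridor. There is a comb with $m$ sites for each $\alpha_j$, with corridor demand $\omega'=\sum_iB^ii^j$. There is a comb with $M+1$ sites for each of $2t-1$ further variables $z_i$, with $\omega'=B^i$.

Put $c_0=M\sum_iB^i$. Let the common capacity $c$ be an integer larger than $c_0$ and than the total demand outside the hub. Give the hub the demand $c-c_0$. Regular solutions cost $W_0L+O(1)$, since each corridor can be served from its comb.

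Fix a regular solution. Drop the capacities, charge $\frac14$ for each unit served from the hub, and subtract $c/4$. Let $\mathrm{TC}'$ be the resulting optimal value. By (F2) with $z=\frac14$, it is additive, and the corridors send to the hub the amount
$$\Delta=\sum_iB^i\big(z_i+P(i)\big).$$
By (F1), we can arrange that $\mathrm{TC}'=\text{const}+\eta\sum_i\rho_i(M-z_i)^2$.

A feasible allocation exceeds $\mathrm{TC}'$ by at least $\frac14$ for each unit not sent to its preferred plant, and by $\frac14$ for each unused unit of capacity at the hub. Hence
$$\mathrm{TC}\geqslant\mathrm{TC}'+\tfrac14|\Delta-c_0|.$$
If $\Delta=c_0$, the preferred allocation is feasible and $\mathrm{TC}=\mathrm{TC}'$.

By uniqueness of expansions in base $B$, we have $\Delta=c_0$ exactly when $z_i=M-P(i)$ for all $i$. In that case $\mathrm{TC}=\text{const}+\eta X^2$, by (9). Every other regular solution costs at least the same constant plus $\frac14-O(\eta)$.

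Take $g=\eta X$ and $1/\lambda=2X^*+\frac12$, for $X^*\in[m^t]$. For small $\eta$, the only maximizer has $\Delta=c_0$ and $X=X^*$. Apply Proposition 5.1. □

**Proof of Theorem 1.1(ii) and (iii).** Any of the examples can be given more plants by attaching one-node blocks through corridors without users. For (ii), use Proposition 5.4 with $t=\lfloor\log_2p\rfloor$, Proposition 5.3 with $t=\lfloor\sqrt p\rfloor$, or Proposition 5.2, according to the class. For (iii), use Proposition 5.5 with $t=\lfloor p/3\rfloor$. In each case let $m\to\infty$ with $p$ fixed. □

## 6. Conclusions

We have determined, up to a constant factor in the exponent, how many solutions must be kept in the model of Carrizosa and Conde in order to serve every admissible aggregating function. Without capacities, or with integer data and polynomial total demand, the exponent has order $\log p$, $\sqrt p$ or $p$. No other order occurs in a minor-closed class containing the trees. For planar networks, $\sqrt p$ is also the right order for listing the solutions and for describing them by linear inequalities. With capacities and unrestricted demands, the exponent in the original bound $n^p$ has the right order even on trees.

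The lower bounds concern sets valid for all aggregating functions and formulations valid for all utilities, so they do not limit the time needed for one fixed objective. The examples use coverage functions and ellipsoidal gauges, and we do not know whether affine utilities allow smaller sets. It is also open whether the factor $2^{O(p)}$ is needed when the plants differ.

## References

[1] I. Abraham, C. Gavoille, Object location using path separators, in: Proceedings of PODC, 2006, pp. 188–197.

[2] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[3] E. Carrizosa, E. Conde, A fractional model for locating semi-desirable facilities on networks, European Journal of Operational Research 136 (2002) 67–80.

[4] P.J. Carstensen, The Complexity of Some Problems in Parametric Linear and Combinatorial Programming, Ph.D. thesis, University of Michigan, 1983.

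[5] A. Charnes, W.W. Cooper, Programming with linear fractional functionals, Naval Research Logistics Quarterly 9 (1962) 181–186.

[6] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, A. Roytman, The bane of low-dimensionality clustering, in: Proceedings of SODA, 2018, arXiv:1711.01171.

[7] V. Dujmović, P. Morin, D.R. Wood, Layered separators in minor-closed graph classes with applications, Journal of Combinatorial Theory B 127 (2017) 111–147.

[8] D. Eppstein, Diameter and treewidth in minor-closed graph families, Algorithmica 27 (2000) 275–291.

[9] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, in: Proceedings of FOCS, 2019, arXiv:1811.05115.

[10] A.J. Goldman, A.W. Tucker, Theory of linear programming, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.

[11] D. Gusfield, Sensitivity Analysis for Combinatorial Optimization, Ph.D. thesis, University of California, Berkeley, 1980.

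[12] S.L. Hakimi, Optimum distribution of switching centers in a communication network and some related graph theoretic problems, Operations Research 13 (1965) 462–475.

[13] H.W. Hamacher, M. Labbé, S. Nickel, A.J.V. Skriver, Multicriteria semi-obnoxious network location problems (MSNLP) with sum and center objectives, Annals of Operations Research 110 (2002) 33–53.

[14] J.N. Hooker, R.S. Garfinkel, C.K. Chen, Finite dominating sets for network location problems, Operations Research 39 (1991) 100–118.

[15] P. Hrubeš, A. Yehudayoff, Shadows of Newton polytopes, in: Proceedings of the Computational Complexity Conference, 2021.

[16] V. Kaibel, S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete and Computational Geometry 53 (2015) 397–401.

[17] J. Kalcsics, S. Nickel, M.A. Pozo, J. Puerto, A.M. Rodríguez-Chía, The multicriteria $p$-facility median location problem on networks, European Journal of Operational Research 235 (2014) 484–493.

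[18] R.J. Lipton, R.E. Tarjan, A separator theorem for planar graphs, SIAM Journal on Applied Mathematics 36 (1979) 177–189.

[19] D. Marx, On the optimality of planar and geometric approximation schemes, in: Proceedings of FOCS, 2007, pp. 338–348.

[20] D. Marx, M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, in: Proceedings of ESA, 2015, arXiv:1504.05476.

[21] E. Melachrinoudis, E. Yavuz, R. Heydari, An $O(m^2+mn^2)$ algorithm for the bi-objective location problem on a network with mixed metrics, International Journal of Operational Research 23 (4) (2015).

[22] E. Nikolova, J.A. Kelner, M. Brand, M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, in: Proceedings of ESA, 2006, pp. 552–563.

[23] N. Robertson, P.D. Seymour, Graph minors. V. Excluding a planar graph, Journal of Combinatorial Theory B 41 (1986) 92–114.

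[24] N. Robertson, P.D. Seymour, Graph minors. XVI. Excluding a non-planar graph, Journal of Combinatorial Theory B 89 (2003) 43–76.
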